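# RARE DEGREE SEQUENCES DRIVE THE QUADRATIC COST OF TWO-ROUND COLOR REFINEMENT

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We determine how the cost of graph-level color refinement depends on the fraction of graphs that may be set aside. Two rounds produce $2^{\Theta(n^2)}$ classes, which forces a fixed recurrent ReLU cell to run for $\Omega(n^2/\log n)$ recurrences on some input. We show that such inputs are extremely rare. For $1\le L=o(n^2)$, the least number of two-round classes that cover all but an $e^{-L}$ fraction of labeled $n$-vertex graphs has natural logarithm

$$(1+o(1))\Big[\tfrac16(n\ln n)^{3/2}+(6S^2n^4L)^{1/3}\Big],$$

where $S\approx1.30$ is an explicit series of binomial entropies. In particular, the neighborhood degree list of a random graph has entropy asymptotic to $\frac16(n\ln n)^{3/2}$. We then construct one rational ReLU cell that is exact on every graph and whose running time is optimal, up to a constant factor, at all exception levels simultaneously. It takes $\Theta(n^{3/2}\sqrt{\log n})$ recurrences on average and $\Theta(n^2/\log n)$ in the worst case. The worst-case bound extends to every fixed depth $k\ge2$ and closes a known logarithmic gap. The cell uses a recurrent global sum and exact arithmetic.

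## 1 INTRODUCTION

A recurrent Sum-GNN with one rational ReLU cell can match color refinement on graphs of all orders (Rosenbluth & Grohe, 2026). Anonymous (2026) bounds its running time by counting classes. One refinement round yields $2^{\Theta(n)}$ graph colors and two rounds yield $2^{\Theta(n^2)}$, while a continuous piecewise-affine (CPWA) cell gains only $O(\log n)$ output bits per recurrence. The cost therefore becomes nearly quadratic at round two.

The graphs used in that proof have about $n/2$ distinct degrees. A random graph has only $O(\sqrt{n\log n})$. We ask how unusual a graph must be for its second round to be expensive. If a fraction $\varepsilon$ of all graphs may be excluded, how many classes remain, and how many recurrences does it take to separate them?

One statistic answers both questions. Let $m_d$ be the number of vertices of degree $d$, and let $h(a)$ be the entropy of $\mathrm{Bin}(a,1/2)$. The *degree spread* of $G$ is

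$$W(G)=\sum_d h(m_d).$$

In round two, each vertex counts its neighbors in each degree class, and these counts carry about $nW(G)$ nats. A typical degree histogram has spread about $\frac16\sqrt n\ln^{3/2}n$. The cheapest way to raise it is to push a few vertices out to unused degrees. Occupying $r$ such degrees has probability $e^{-\Theta(r^3/n)}$ and adds $\Theta(nr)$ nats. This is the source of the cube root in Table 1.

Table 1: Class counts and recurrence bounds with exceptions. The counts in the last two rows and their recurrence lower bounds follow from earlier work.

| Target | Excluded fraction $\varepsilon$ | $\ln$ of classes needed | CPWA recurrences |
|---|---|---|---|
| $\mathrm{CR}_2$ | $n^{-O(1)}\le\varepsilon\le1/e$ | $\sim\frac16(n\ln n)^{3/2}$ | $\Theta(n^{3/2}\sqrt{\log n})$ |
| $\mathrm{CR}_2$ | $e^{-L}$, $\sqrt n\ln^{9/2}n\ll L\ll n^2$ | $\sim(6S^2n^4L)^{1/3}$ | $\Theta(n^{4/3}L^{1/3}/\log n)$ |
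| $\mathrm{CR}_2$ | $0$ | $\Theta(n^2)$ | $\Theta(n^2/\log n)$ |
| fixed $\mathrm{CR}_k$, $k\ge3$ | $0\le\varepsilon\le1/e$ | $\sim\frac{\ln2}{2}n^2$ | $\Theta(n^2/\log n)$ |

Our contributions are these:

- We find the logarithm of the two-round covering number, with its leading constant, whenever $1\le\ln(1/\varepsilon)=o(n^2)$ (Theorem 1). It follows that even the total number of two-round classes is at most $2^{(1/2-c)n^2}$ for some $c>0$.
- We build a fixed cell that computes $\mathrm{CR}_2(G)$ in $O(nW(G)/\log n+n\log^2n)$ recurrences on every graph (Theorem 2). It does not receive $\varepsilon$, yet it meets the lower bound for all $\varepsilon\le1/e$ (Corollary 3).
- We obtain the exact worst-case order $\Theta(n^2/\log n)$ for every fixed $k\ge2$. The previous upper bound was $O_k(n^2)$.

## 2 SETTING AND CLOSEST PRIOR WORK

**Color refinement.** Graphs are simple and unfeatured, with vertex set $V=\{1,\dots,n\}$. The color $c_0$ is constant, and $c_{t+1}(v)$ pairs $c_t(v)$ with the multiset of the neighbors' $c_t$ colors. The multiset of all $c_t$ colors is $\mathrm{CR}_t(G)$.

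Probabilities refer to a uniformly random labeled graph. Let $N_k(n,\varepsilon)$ be the least size of a set $\mathcal C$ with $\Pr[\mathrm{CR}_k(G)\notin\mathcal C]\le\varepsilon$. The total number of classes is $C_k(n)=N_k(n,0)$.

**Uniform recurrent Sum-GNNs.** We use the model of Anonymous (2026). States have fixed dimension, start at a rational affine function of $n$, and evolve by

$$\mathbf s_v^{t+1}=F\Big(\mathbf s_v^t,\ \sum_{v'\in N(v)}\mathbf s_{v'}^t,\ \sum_{v'\in V}\mathbf s_{v'}^t\Big).$$

The cell $F$ is one rational ReLU MLP, shared by all orders and all recurrences. Halting times may depend on the input, and halted states are frozen. The only output is a fixed rational ReLU readout of the sum or average of the final states. We call this a *fixed CPWA model*.

**Refinement with exceptions.** A model *$\varepsilon$-refines $\mathrm{CR}_k$ within $T$ recurrences* at order $n$ if some set $\mathcal G$ of probability at least $1-\varepsilon$ has two properties. The model halts within $T$ recurrences on every member of $\mathcal G$, and members with different $\mathrm{CR}_k$ values receive different outputs. For $\varepsilon=e^{-n^2}$ no graph can be excluded, so the worst case is a special case.

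**Relation to prior work.** The closest result is that of Anonymous (2026), who proves $C_2(n)\ge2^{n^2/4-O(n\log n)}$, improving the exponential bound of Rosenbluth (2026). That paper places the worst-case CPWA cost between $\Omega(n^2/\log n)$ and $O_k(n^2)$ and shows that exact multiplication lowers it to $\Theta(\log n)$. We reuse its argument for converting class counts into recurrence lower bounds. We also follow its practice of gating only bounded registers and updating unbounded ones by a fixed rule. Simulation of finite control by such networks goes back to Siegelmann & Sontag (1995).

The invariant $\mathrm{CR}_2$ is the neighborhood degree list, which Barrus & Donovan (2018) decompose into blocks between degree classes. Babai et al. (1980) prove that, with probability $1-o(1)$, all vertices have distinct $c_2$ colors. Then $\mathrm{CR}_3$ identifies the graph. An edge switch shows that $\mathrm{CR}_2$ almost never does (Pikhurko & Verbitsky, 2011). Rybicki et al. (2026) extract short vertex identifiers from neighbor degrees in random graphs. These results concern identification and do not measure the information in $\mathrm{CR}_2$. For constant $\varepsilon$, degree concentration readily gives $\ln N_2=O((n\log n)^{3/2})$. To our knowledge, the matching lower bound, the constant, and the dependence on $\varepsilon$ are new.

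Several tools are borrowed. The cubic price of distinct degrees is the mechanism behind the $O(n^{2/3})$ bound of Bukh & Sudakov (2007) for induced subgraphs of a random graph; see also Jenssen et al. (2020). Gaussian averaging for quadratic forms follows Hsu et al. (2012). Exposing the edges inside a set to make its degrees independent is standard, as is the use of Rényi entropies in source coding. Packing many counters into one number is word-level parallelism in the style of Fredman & Willard (1993).

Randomized fingerprints (Aamand et al., 2022) separate a given pair of graphs with high probability. Our requirement is stronger: the output must determine the class throughout $\mathcal G$.

## 3 A SHARP CLASS COUNT AND A RECURRENCE LOWER BOUND

Let $P_a(y)=\binom ay2^{-a}$. Its Shannon entropy in nats is $h(a)$, and its Rényi entropy is $h_\alpha(a)=(1-\alpha)^{-1}\ln\sum_yP_a(y)^\alpha$. Put

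$$\Delta_a=h(a)-h(a-1),\qquad S=\sum_{a\ge1}\Delta_a^{3/2}.$$

The following standard facts are proved in Appendix A.

**Lemma 1** (Binomial entropies)**.**

*(a) The sequence $\Delta_a$ is positive and nonincreasing, and $\Delta_a\le1/a$. In particular, $S<\infty$.*

*(b) $h(a)=\frac12\ln(1+a)+O(1)$, and $h(a)=\Theta(\ln(1+a))$.*

*(c) As $\alpha\to1$, the ratio $h_\alpha(a)/h(a)$ tends to one uniformly in $a\ge1$.*

Through the proof of Theorem 1, $L=L(n)$ satisfies $1\le L=o(n^2)$. Define

$$w_0=\tfrac16\sqrt n\,\ln^{3/2}n,\qquad w_1=(6S^2nL)^{1/3},\qquad w=w_0+w_1 .$$

We will repeatedly use

$$L+n\ln n=o(nw).\tag{1}$$

Write $x_d=d-(n-1)/2$ for a centered degree and $x(v)=x_{\deg v}$.

**Lemma 2** (Price of displaced degrees)**.** *Let $\lambda=1-1/\ln n$. Call a graph* tame *if every nonempty $U\subseteq V$, with $u=|U|$, satisfies*

$$\frac{2\lambda}{n+u}\sum_{v\in U}x(v)^2\le L+u\ln\frac{n\ln n}{u}.\tag{2}$$

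*The probability that $G$ is not tame is $o(e^{-L})$.*

*Proof.* Let $\beta\in\mathbb R^V$ be supported on $U$, and let $I_{vv'}$ be the edge indicators. Then

$$\sum_v\beta_vx(v)=\sum_{v<v'}(\beta_v+\beta_{v'})(I_{vv'}-\tfrac12),$$

and

$$\sum_{v<v'}(\beta_v+\beta_{v'})^2=(n-2)\|\beta\|_2^2+\Big(\sum_v\beta_v\Big)^2\le(n+u)\|\beta\|_2^2 .$$

Since $\cosh(t/2)\le e^{t^2/8}$, we get $\mathbb E\,e^{\sum_v\beta_vx(v)}\le e^{(n+u)\|\beta\|_2^2/8}$. Average this over independent centered Gaussians $\beta_v$, $v\in U$, of variance $4\lambda/(n+u)$:

$$\mathbb E\exp\Big(\frac{2\lambda}{n+u}\sum_{v\in U}x(v)^2\Big)\le(1-\lambda)^{-u/2}=(\ln n)^{u/2}.$$

By Markov's inequality and $\binom nu\le(en/u)^u$, the total failure probability is at most $e^{-L}\sum_{u\ge1}(e/\sqrt{\ln n})^u=o(e^{-L})$. □

**Lemma 3** (Spread of tame graphs)**.** *The following hold uniformly over tame graphs.*

*(a) $W(G)\le(1+o(1))w$.*

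*(b) For a set $D$ of degrees depending only on $n$ and $L$,*

$$\sum_{d\in D}m_d=o(n),\qquad\sum_{d\notin D}h(m_d)=o(w).$$

*Proof.* (a) Call $d$ *far* if $|x_d|\ge\sqrt n\ln n$, and *near* otherwise. Let $r_a$ count the far degrees with $m_d\ge a$. The far degrees contribute $\sum_a\Delta_ar_a$ to $W$.

For $A\le\infty$, form $U_A$ by taking $\min(m_d,A)$ vertices of each far degree $d$. Put $u=|U_A|$ and $Q_A=\sum_{v\in U_A}x(v)^2$. Among distinct far degrees, the $j$th smallest $|x_d|$ is at least $j/2$. Hence

$$Q_A\ge\tfrac1{12}\sum_{a\le A}r_a^3 .$$

Also $u\le Q_A/(n\ln^2n)$, so the last term of (2) is at most $2Q_A/(n\ln n)$. Absorbing it into the left side gives

$$Q_A\le(1+o(1))(n+u)L/2 .$$

Taking $A=\infty$ yields $\sum_ar_a^3=O(nL)$, and so $r_1=o(n)$. For fixed $A$ we then have $u\le Ar_1=o(n)$, and therefore $\sum_{a\le A}r_a^3\le(6+o(1))nL$. Apply Hölder's inequality separately to $a\le A$ and $a>A$:

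$$\sum_a\Delta_ar_a\le(1+o(1))w_1+O(w_1)\Big(\sum_{a>A}\Delta_a^{3/2}\Big)^{2/3}.$$

The implied constant does not depend on $A$, and $A$ is arbitrary. So the far degrees contribute at most $(1+o(1))w_1$.

The near degrees always contribute $O(\sqrt n\ln^2n)$, which is $o(w_1)$ if $L\ge\sqrt n\ln^7n$. Suppose that $L$ is smaller. For integers $0\le j\le\ln n$, let $M_j$ count the vertices in the window $j\sqrt n\le|x(v)|<(j+1)\sqrt n$. We claim that

$$M_j=O\big((\sqrt n+ne^{-2j^2})\ln^8n\big).\tag{3}$$

Put $u=\lfloor M_j/\ln n\rfloor$. If $u<L$, the claim is immediate. Otherwise apply (2) to $u$ vertices of the window and divide by $u$. Since $u\le n/\ln n$,

$$2j^2\le\Big(1+O\big(\tfrac1{\ln n}\big)\Big)\Big(1+\ln\frac{n\ln n}u\Big)=\ln\frac{n\ln n}u+O(1).$$

Thus $u=O(ne^{-2j^2}\ln n)$, which proves (3).

A window contains at most $2\sqrt n+2$ degrees. By Lemma 1(b), Jensen's inequality and (3), it contributes at most

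$$(\sqrt n+1)\Big[\big(\tfrac12\ln n-2j^2\big)_++O(\ln\ln n)\Big].$$

Comparison with an integral gives $\sum_{j\ge0}(\frac12\ln n-2j^2)_+=\frac16\ln^{3/2}n+O(\ln n)$. The near degrees therefore contribute at most $(1+o(1))w_0$.

(b) Let $y=\sqrt{L+n\ln\ln n}$ and $\phi(r)=r\ln(1+n/r)$. The function $\phi$ is increasing and concave with $\phi(0^+)=0$, so

$$\phi(y)\le\phi(\sqrt L)+\phi(\sqrt{n\ln\ln n}).$$

The second term is $o(w_0)$. With $t=n/\sqrt L\to\infty$, the first equals $(nL)^{1/3}t^{-1/3}\ln(1+t)=o(w_1)$. Hence $\omega=\sqrt{w/\phi(y)}$ tends to infinity.

Take $D=\{d:|x_d|\ge\omega y\}$. Inequality (2) for $U=V$ gives $\sum_vx(v)^2=O(ny^2)$, so only $O(n/\omega^2)$ vertices have their degree in $D$. At most $3\omega y$ degrees lie outside $D$. By $h(a)\le\ln(1+a)$ and Jensen's inequality, they contribute at most $\phi(3\omega y)\le3\omega\phi(y)=3w/\omega$. □

Equality in the Hölder step requires $r_a$ to be proportional to $\sqrt{\Delta_a}$. We now plant this profile in the degree histogram.

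**Lemma 4** (Planted staircase)**.** *For fixed $\eta>0$ and all large $n$,*

$$\Pr[W(G)\ge(1-\eta)w]\ge2e^{-L}.$$

*If $L<\sqrt n\ln^4n$, this probability tends to one.*

*Proof.* Fix a small $\theta>0$ and a large integer $A$. Put $b=\frac12\sqrt{n\ln n}$ and $X=(3nL/(4S))^{1/3}$, so that $X=o(n)$ and $2SX=w_1$.

Choose disjoint vertex sets $U_0,U_1$ with $|U_0|=\lfloor n/\ln n\rfloor$. If $L<\sqrt n\ln^4n$, let $U_1$ be empty. Otherwise $U_1$ has one vertex, with *target* degree $d$, for each pair $(a,d)$ satisfying

$$1\le a\le A,\qquad b<|x_d|\le(1-\theta)X\sqrt{\Delta_a}.\tag{4}$$

Then $|U_1|=O(X)$, and $U=U_0\cup U_1$ has size $u=o(n)$.

Expose $G[U]$. By Hoeffding's inequality, with probability $1-o(1)$ all its degrees lie within $\sqrt{u\ln n}=o(b)$ of $(u-1)/2$. Condition on any such outcome. The full degrees of the vertices of $U$ are now independent, because each adds its own $\mathrm{Bin}(n-u,1/2)$ variable. Stirling's formula gives, uniformly for $v\in U$ and $|x_d|\le\max(b,X)$,

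$$\Pr[\deg v=d]\ge n^{-1/2-o(1)}\exp\big(-(2+o(1))x_d^2/n\big).\tag{5}$$

The shift from $G[U]$ is absorbed here because its square is $o(n\ln n)$.

For $|x_d|\le(1-\theta)b$, the expected number of vertices of $U_0$ with degree $d$ is at least

$$n^{1/2-o(1)}e^{-2x_d^2/n}\ge n^{\theta/2-o(1)}.$$

By the Chernoff bound, with probability $1-o(1)$ all these counts reach half their means. In that event $h(m_d)\ge\frac14\ln n-x_d^2/n-o(\ln n)$ for each such $d$. The function $\frac14\ln n-x^2/n$ decreases in $|x|$ and has integral $w_0$ over $[-b,b]$. These degrees therefore contribute at least $(1-\theta-o(1))w_0$. This finishes the case $L<\sqrt n\ln^4n$, since there $w_1=o(w_0)$ and $2e^{-L}\le2/e<1$.

In the other case, $X\ln n=o(L)$. The squares of the centered targets sum to at most

$$(1+o(1))\tfrac23(1-\theta)^3X^3S=(1+o(1))(1-\theta)^3\,nL/2 .$$

By (5), all vertices of $U_1$ hit their targets with probability at least $e^{-(1-\theta)L}\ge3e^{-L}$, independently of the degrees in $U_0$. Since $\Delta_a$ is nonincreasing, each pair in (4) then has $m_d\ge a$. The degrees with $|x_d|>b$ thus contribute at least

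$$2(1-\theta)X\sum_{a\le A}\Delta_a^{3/2}-O(b).$$

As $b=o(w_0)$, taking $\theta$ small and $A$ large proves the lemma. □

**Theorem 1** (Two-round covering law)**.** *If $1\le L=o(n^2)$, then*

$$\ln N_2(n,e^{-L})=(1+o(1))\Big[\tfrac16(n\ln n)^{3/2}+(6S^2n^4L)^{1/3}\Big].$$

*Proof.* The bracket equals $nw$. For any map $\pi:V\to\{0,\dots,n-1\}$, put

$$V_d=\pi^{-1}(d),\qquad Y_{v,d}=|N(v)\cap V_d| .$$

When $\pi$ is the degree map of $G$, the value $\mathrm{CR}_2(G)$ is equivalent to the multiset of rows of $Y$. We never condition on $\pi$ being the degree map. Instead we estimate probabilities for each fixed $\pi$ and sum over all $n^n$ maps. Fix a small $\eta>0$.

*Upper bound.* By Lemma 1(c), choose $s\in(0,1/4)$ with $h_{1-2s}\le(1+\eta)h$. Fix $\pi$ with $\sum_dh(|V_d|)\le(1+\eta)w$, and define

$$\Lambda_\pi=-\sum_v\sum_{d\ne\pi(v)}\ln P_{|V_d|}(Y_{v,d}).$$

Group the terms by unordered pairs of classes. Different pairs depend on disjoint edge sets and are independent. For classes of sizes $a$ and $a'$, the terms come from the row and column sums of an $a\times a'$ matrix of fair bits. The row sums are mutually independent, and so are the column sums.

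For $Z\sim P_a$ we have $\mathbb E\,P_a(Z)^{-2s}=e^{2sh_{1-2s}(a)}$. By Cauchy–Schwarz, the pair's factor in $\mathbb E\,e^{s\Lambda_\pi}$ is therefore at most

$$\exp\big(sa\,h_{1-2s}(a')+sa'\,h_{1-2s}(a)\big).$$

Multiplying over pairs gives $\mathbb E\,e^{s\Lambda_\pi}\le e^{s(1+3\eta)nw}$. With $t=(1+4\eta)nw$, it follows that $\Pr[\Lambda_\pi>t]\le e^{-s\eta nw}$. By (1), the sum of this bound over all $\pi$ is $o(e^{-L})$.

Together with Lemmas 2 and 3(a), this shows that $\Lambda_{\deg}\le t$ except with probability $o(e^{-L})$. For each $\pi$, at most $e^t$ arrays $(Y_{v,d})_{d\ne\pi(v)}$ have $\Lambda_\pi\le t$, because each has mass at least $e^{-t}$ under a product of binomial laws. When $\pi$ is the degree map, row $v$ sums to $\pi(v)$, which determines its remaining entry. Thus $N_2(n,e^{-L})\le n^ne^{(1+4\eta)nw}$.

*Lower bound.* Choose $s>0$ with $h_{1+s}\ge(1-\eta)h$. Let $\mathcal E$ be the event that $G$ is tame and $W(G)\ge(1-\eta)w$. Lemmas 2 and 4 give $\Pr[\mathcal E]\ge(2-o(1))e^{-L}$. On $\mathcal E$, Lemma 3(b) shows that the degree map satisfies

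$$\sum_{d\in D}|V_d|\le\eta n,\qquad\sum_{d\in D}h(|V_d|)\ge(1-2\eta)w.\tag{6}$$

Fix any $\pi$ satisfying (6), and consider the subarray $Y'=(Y_{v,d})_{\pi(v)\notin D,\ d\in D}$. Its entries depend on disjoint edge sets, so they are independent binomials. Rényi entropy is additive, and hence

$$H_{1+s}(Y')\ge(1-\eta)^2(1-2\eta)nw\ge(1-4\eta)nw .$$

Let $\mathcal C$ be any set of at most $e^{(1-5\eta)nw}$ classes. If $\pi$ is the degree map and $\mathrm{CR}_2(G)\in\mathcal C$, then $Y'$ lies in a fixed set $\mathcal Y_\pi$ of at most $n!\,|\mathcal C|$ arrays. Hölder's inequality gives

$$\Pr[Y'\in\mathcal Y_\pi]\le\exp\Big(\frac s{1+s}\big(\ln|\mathcal Y_\pi|-H_{1+s}(Y')\big)\Big)\le e^{-\Omega(nw)}.$$

Summing over $\pi$ and using (1),

$$\Pr[\mathcal E\text{ and }\mathrm{CR}_2(G)\in\mathcal C]=o(e^{-L}).\tag{7}$$

So $\mathcal C$ misses probability at least $(2-o(1))e^{-L}>e^{-L}$. Since $\eta$ was arbitrary, the two bounds prove the theorem. □

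**Corollary 1** (Entropy and total class count)**.**

*(a) The Shannon entropy of $\mathrm{CR}_2(G)$ is $(\frac16+o(1))(n\ln n)^{3/2}$ nats.*

*(b) For large $n$, uniformly in $1\le L\le n^2$, we have $\ln N_2(n,e^{-L})=\Theta(nw)$.*

*(c) There is $c>0$ such that $C_2(n)\le2^{(1/2-c)n^2}$ for all large $n$.*

*Proof.* (a) Take $L=\ln n$. Conditioning on membership in an optimal cover bounds the entropy by $\ln2+\ln N_2(n,1/n)+O(n)$. Conversely, $\Pr[\mathcal E]\to1$ for this $L$. By (7), the values of probability at least $e^{-(1-5\eta)nw}$ have total mass $o(1)$.

(b) Theorem 1 holds along every sequence $1\le L=o(n^2)$. Hence there is $\delta>0$ such that $\ln N_2(n,e^{-L})/(nw)\in[\frac12,2]$ for all large $n$ and all $1\le L\le\delta n^2$. For larger $L$, use monotonicity and $N_2\le2^{\binom n2}$.

(c) Every class outside a cover contains an uncovered graph, so $C_2(n)\le N_2(n,e^{-L})+e^{-L}2^{\binom n2}$. Apply (b) with $L$ a sufficiently small multiple of $n^2$. □

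For the recurrence bounds, write

$$\tau(n,L)=n^{3/2}\sqrt{\ln n}+\frac{n^{4/3}L^{1/3}}{\ln n}.$$

**Corollary 2** (Recurrence lower bounds with exceptions)**.** *Fix a CPWA model, and let $n$ be large and $1\le L\le n^2$. If the model $e^{-L}$-refines $\mathrm{CR}_k$ within $T$ recurrences, then*

$$T=\Omega(\tau(n,L))\quad(k=2),\qquad T=\Omega(n^2/\log n)\quad(k\ge3).$$

*The same bounds hold for arbitrary fixed real weights if outputs of different classes in $\mathcal G$ must be $n^{-O(1)}$ apart.*

*Proof.* We repeat the counting argument of Anonymous (2026). One recurrence multiplies the quantity $1+\max_v\|\mathbf s_v\|_\infty$ by at most $O(n)$. Outputs produced by time $T$ therefore lie in a cube of fixed dimension and radius $n^{O(T+1)}$. With rational weights they share a denominator $nQ^{O(T+1)}$, where $Q$ clears the denominators of all parameters. With real weights they are separated by assumption. In either case the model separates at most $n^{O(T+1)}$ classes, while $\mathcal G$ meets at least $N_k(n,e^{-L})$.

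For $k=2$, apply Corollary 1(b). For $k\ge3$, the theorem of Babai et al. quoted in Section 2 shows that almost every graph has a class containing at most $n!$ labeled graphs. Hence $\log_2N_k(n,\varepsilon)=\binom n2-O(n\log n)$ for all $\varepsilon\le1/e$. □

## 4 A SINGLE RELU COMPILER FOR ALL EXCEPTION LEVELS

**Theorem 2** (Input-adaptive CPWA cell)**.** *For every fixed $k\ge2$ there is a fixed CPWA model, using global sum, with the following properties on every $n$-vertex graph $G$.*

*1. Its output is an integer. Two graphs of the same order have equal outputs exactly when their $\mathrm{CR}_k$ values agree.*

*2. It halts within*

$$O_k\Big(n\log^2n+\frac n{\log n}\sum_P\log(1+|P|)\Big)$$

*recurrences, where $P$ ranges over the $c_{k-1}$ color classes of $G$.*

Two obstacles stand between the earlier $O_k(n^2)$ compiler and this bound. The cell must write $\Omega(\log n)$ useful bits per recurrence, and it must sort the node colors without reading them one node at a time. Global sum handles both. Applied to a common value, it multiplies by $n$. Applied to packed words, it evaluates many counts at once.

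We describe the cell as a *register program*. Each node has finitely many registers in $[0,1]$, and all nodes share one finite control. An instruction replaces each register by a rational affine function of the node's registers, their neighbor sums and their global sums, clipped to $[0,1]$. A *flag* is a register with value zero or one. The control may branch only on a flag common to all nodes.

An integer $0\le x<2^p$ is *held at precision $p$* as $x2^{-p}$, with the *unit* $2^{-p}$ kept in another register. Put $\kappa=\lceil\log_2(n+1)\rceil$ and $K=2^\kappa$, so that $n<K\le2n$. Integers held at precision $2\kappa+2$ are *short*. Appendix B proves the next lemma.

**Lemma 5** (Register programs)**.** *A fixed CPWA cell executes any register program at one instruction per recurrence. After $O(n\log n)$ recurrences of setup, the program holds the unit $2^{-\kappa}$ and the short integer $n$. At precision $p$, provided results stay in range:*

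*1. addition, truncated subtraction, multiplication by a flag, neighbor sum and global sum take $O(1)$ steps;*

*2. a loop of $p$ iterations has $O(1)$ overhead per iteration;*

*3. comparing two integers, reading the next binary digit from the top, and converting to or from a lower precision take $O(p)$ steps.*

*These step counts depend on the precisions and not on the stored integers.*

**Lemma 6** (Parallel ranking)**.** *Given short integers $0\le a_v<2n$, all nodes can compute $\operatorname{rank}(a_v)=|\{v':a_{v'}<a_v\}|$ in $O(n^{2/3}\log^2n)$ steps. The step count depends only on $n$.*

*Proof.* Let $B=2^{\lceil\kappa/3\rceil}=\Theta(n^{1/3})$. By reading binary digits, each node writes $a_v=i_vB+j_v$ with $0\le j_v<B$. Repeated halving prepares the unit for precision $p=B\kappa$. By Horner's rule, each node then builds

$$J=\sum_{0\le j<B}K^j,\qquad J_v=\sum_{j_v<j<B}K^j .$$

For $i=0,\dots,\lfloor2n/B\rfloor$, node $v$ publishes $J$ if $i_v<i$, publishes $J_v$ if $i_v=i$, and publishes zero otherwise. The coefficient of $K^j$ in the global sum is $|\{v':a_{v'}<iB+j\}|\le n<K$, so there is no carry. Nodes with $i_v=i$ store this sum. An iteration compares only short integers and costs $O(\log n)$ steps.

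After the loop, all nodes read their stored words simultaneously. Node $v$ keeps the $\kappa$ bits of base-$K$ digit $j_v$, which is its rank. The total cost is $O((n/B)\log n+p^2)$. □

*Proof of Theorem 2.* Designate a register $f$, common to all nodes and zero except where stated. Add to the cell one unbounded coordinate $z$, with initial value one and the unconditional update

$$z_v^+=2\sum_{v'\in V}z_{v'}+f=2nz_v+f.\tag{8}$$

*The program.* There are $k$ stages. Stage $t$ starts with short labels $0\le\rho_v<n$ that induce the $c_{t-1}$ partition; initially all labels are zero. Let $n_j$ be the number of nodes with label $j$, and put

$$\ell_j=\lceil\log_2(1+n_j)\rceil,\qquad\ell=\sum_j\ell_j\le n,\qquad p=\ell+2\kappa,\qquad g=\lceil p/\kappa\rceil .$$

1. For $j=0,\dots,n-1$, obtain $n_j$ by global sum and halve a register once for each of its $\ell_j$ significant bits. Use the result to prepare the units $2^{-p}$ and $2^{-g}$.
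2. Set $y_v=\rho_v$ at precision $p$, and set the short integer $\sigma_v=\rho_v$. For each $j$ in turn, obtain $n_j$ again and count the neighbors with label $j$. This count fits in $\ell_j$ bits. For each of these bits $b_v$, from the top, update
$$y_v\leftarrow2y_v+b_v,\qquad\sigma_v\leftarrow\operatorname{rank}(2\sigma_v+b_v).$$
3. For $i=0,\dots,n-1$, compute $E_i=\sum_{v:\sigma_v=i}(y_v+1)$ by global sum. Set $f=E_i2^{-p}$ for one recurrence, then run an idle loop of $g$ iterations.
4. Set $\rho_v\leftarrow\sigma_v$.

After stage $k$, run an idle loop of $n+2\kappa$ iterations on a short counter and halt. The readout is the average of $z$.

*Cost.* We have $y_v<n2^\ell$ and $E_i\le n^22^\ell<2^p$, so all values are in range. The passes over $j$ cost $O(n\log^2n)$, plus $\ell$ calls to Lemma 6. Step 3 costs $O(n(\log n+g))$. Since $n^{2/3}\log^2n=O(n/\log n)$, a stage takes

$$O(n\log^2n+n\ell/\log n)$$

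recurrences. Splitting a class cannot decrease $\sum_P\log(1+|P|)$, so the stated bound covers every stage. The timing of a stage depends only on $n$ and the sizes $n_j$.

*What a stage emits.* Throughout step 2, $\sigma$ and $y$ order the nodes in the same way. At its end, $\sigma_v=|\{v':y_{v'}<y_v\}|$. The multiset of keys $y_v$ therefore determines the list $(E_i)$. The converse also holds. Each nonzero entry belongs to one key, and the multiplicity of that key is the distance to the next nonzero index, or to $n$ for the last one. Dividing by the multiplicity recovers the key.

Now compare the runs on two graphs $G,H$ of order $n$. We claim that if their $\mathrm{CR}_{t-1}$ values agree, then the runs have the same timing and emissions before stage $t$, and $\rho$ is the same injective function of $c_{t-1}$ in both. This is clear for $t=1$.

Assume the claim for $t$, and suppose that the $\mathrm{CR}_{t-1}$ values agree. The sizes $n_j$ agree, so stage $t$ has the same timing and the same $p$ and $g$ in both runs. The key $y_v$ lists the old label and all neighbor counts in fields of common widths, so it is the same injective function of $c_t(v)$ in both graphs. The emitted lists therefore agree exactly when the $\mathrm{CR}_t$ values agree. In that case equal keys receive equal ranks, which proves the claim for $t+1$.

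*The output.* Equal $\mathrm{CR}_k$ values thus give equal outputs. For the converse, let $f_r$ be the value of $f$ at time $r$. By (8), a run of length $T$ outputs

$$z=(2n)^T\Big(1+\sum_{r<T}f_r(2n)^{-r-1}\Big).$$

The last factor lies in $[1,2)$, so $z$ determines both $T$ and that factor. If the $\mathrm{CR}_k$ values differ, let $r$ be the first time at which the emissions differ. They differ there by at least $2^{-p}$, and the next $g$ emissions vanish in both runs. Relative to the weight of time $r$, all later differences sum to less than $(2n)^{-g}\le2^{-\kappa g}\le2^{-p}$. The outputs are therefore different.

Finally, every emission is followed by at least $n+2\kappa\ge p$ multiplications by $2n$, so $z$ is an integer. □

**Corollary 3** (Recurrence–exception tradeoff)**.** *The $k=2$ model of Theorem 2 halts within $O(\tau(n,L))$ recurrences on all but an $e^{-L}$ fraction of graphs, simultaneously for all $1\le L\le n^2$. Its expected running time is $\Theta(n^{3/2}\sqrt{\log n})$. Both bounds are optimal among fixed CPWA models. For every fixed $k\ge2$, the worst-case recurrence complexity of $\mathrm{CR}_k$ is $\Theta(n^2/\log n)$.*

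*Proof.* By Lemma 1(b), the running time for $k=2$ is $O(n\log^2n+nW(G)/\log n)$. As in Corollary 1(b), Lemmas 2 and 3 give $\delta>0$ such that $\Pr[W>2w]\le e^{-L}$ for all large $n$ and $1\le L\le\delta n^2$. For larger $L$ we have $W\le n=O(w)$ on every graph. This proves the tail bound.

For every $k$, the inequality $\sum_P\ln(1+|P|)\le n$ gives the worst-case upper bound. Combining it with the tail bound at $L=\ln n$ bounds the expectation.

Corollary 2 supplies the lower bounds. For the expectation, an exact model with mean running time $\bar T$ halts within $3\bar T$ recurrences with probability at least $2/3>1-1/e$, so the case $L=1$ applies. □

## 5 IMPLICATIONS AND LIMITATIONS

The round at which refinement becomes quadratically expensive depends on the quantifier over inputs. It is the second round in the worst case and the third on almost all graphs. Round two keeps its full cost only when the excluded fraction is $e^{-\Omega(n^2)}$. Excluding even a $2^{-n}$ fraction lowers the cost to $\Theta(n^{5/3}/\log n)$.

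The advantage of multiplication survives on typical graphs. The arithmetic cell of Anonymous (2026) computes $\mathrm{CR}_2$ in $O(\log n)$ recurrences. By Corollary 2, a CPWA cell needs $\Omega(n^{3/2}\sqrt{\log n})$ even if it may ignore a third of all graphs.

These bounds concern outputs that determine the whole class, and they do not apply to computing a single graph property. The compiler relies on exact arithmetic. We make no claim about training it or running it at fixed word length.

**Open gaps.** Theorem 1 does not give the leading constant when $L=\Theta(n^2)$. In particular, we only place the limit points of $n^{-2}\log_2C_2(n)$ in $[1/4,1/2)$. We do not treat other edge densities. We also do not know whether Corollary 3 holds without recurrent global sum.

## 6 CONCLUSION

Degree spread determines both the information in the second refinement round and the time a ReLU cell needs to output it. With an $e^{-L}$ fraction of graphs excluded, for $1\le L\le n^2$, the optimal time is $\Theta(n^{3/2}\sqrt{\log n}+n^{4/3}L^{1/3}/\log n)$. One fixed cell attains this bound over the whole range.

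## AI USE STATEMENT

This paper was written by an AI system. Its proofs have not been machine-checked, and no proof relies on a computation or on the decimal value of $S$.

## REFERENCES

A. Aamand, J. Chen, P. Indyk, S. Narayanan, R. Rubinfeld, N. Schiefer, S. Silwal, and T. Wagner. Exponentially improving the complexity of simulating the Weisfeiler–Lehman test with graph neural networks. In *NeurIPS*, 2022.

Anonymous. Arithmetic growth controls recurrence complexity in uniform GNNs. Submission to ICLR 2027, 2026.

L. Babai, P. Erdős, and S. M. Selkow. Random graph isomorphism. *SIAM Journal on Computing*, 9(3):628–635, 1980.

M. D. Barrus and E. A. Donovan. Neighborhood degree lists of graphs. *Discrete Mathematics*, 341(1):175–183, 2018.

B. Bukh and B. Sudakov. Induced subgraphs of Ramsey graphs with many distinct degrees. *Journal of Combinatorial Theory, Series B*, 97:612–619, 2007.

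M. L. Fredman and D. E. Willard. Surpassing the information theoretic bound with fusion trees. *Journal of Computer and System Sciences*, 47(3):424–436, 1993.

D. Hsu, S. M. Kakade, and T. Zhang. A tail inequality for quadratic forms of subgaussian random vectors. *Electronic Communications in Probability*, 17, 2012.

M. Jenssen, P. Keevash, E. Long, and L. Yepremyan. Distinct degrees in induced subgraphs. *Proceedings of the American Mathematical Society*, 148, 2020.

O. Pikhurko and O. Verbitsky. Logical complexity of graphs: A survey. *Contemporary Mathematics*, 558, 2011.

E. Rosenbluth. Lost in aggregation: On a fundamental expressivity limit of message-passing graph neural networks. arXiv:2603.14846, 2026.

E. Rosenbluth and M. Grohe. Repetition makes perfect: Recurrent graph neural networks match message passing limit. In *AAAI*, 2026.

J. Rybicki, O. Verbitsky, and M. Zhukovskii. What can be computed in average anonymous networks? arXiv:2604.02192, 2026.

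H. T. Siegelmann and E. D. Sontag. On the computational power of neural nets. *Journal of Computer and System Sciences*, 50(1):132–150, 1995.

## A BINOMIAL ENTROPY DETAILS

*Proof of Lemma 1.* Let $Z_a=\xi_1+\dots+\xi_a$ be a sum of independent fair bits. Then $\Delta_a$ is the mutual information $I(\xi_1;Z_a)$. It is positive, and data processing along $\xi_1\to Z_a\to Z_{a+1}$ shows that it is nonincreasing. Given $Z_a$, the bit $\xi_1$ has mean $Z_a/a$. Bounding relative entropy by chi-squared divergence gives

$$\Delta_a\le\mathbb E(2Z_a/a-1)^2=1/a,$$

which proves (a).

For $a\ge1$, Stirling's formula gives $\max_yP_a(y)=O(a^{-1/2})$. Cauchy–Schwarz with weights $1+(y-a/2)^2/a$ gives $(\sum_y\sqrt{P_a(y)})^2=O(\sqrt a)$. Rényi entropy is nonincreasing in its order, so

$$h_\alpha(a)=\tfrac12\ln(1+a)+O(1)$$

uniformly in $\alpha\ge1/2$, including the Shannon case $\alpha=1$. Together with $h(0)=0$ and $h(a)\ge\ln2$ for $a\ge1$, this proves (b). It also makes $h_\alpha(a)/h(a)$ uniformly close to one for all sufficiently large $a$. Continuity in $\alpha$ handles the finitely many remaining $a$ and proves (c). □

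## B THE FIXED CPWA REGISTER MACHINE

*Proof of Lemma 5.* Write $\operatorname{clip}(x)=\mathrm{ReLU}(x)-\mathrm{ReLU}(x-1)$. For a flag $b$ and $x\in[0,1]$, the product $bx$ equals $\operatorname{clip}(x+b-1)$.

Represent the control by one-hot flags $\gamma_i$. If instruction $i$ assigns $\operatorname{clip}(A_i)$ to a register, the cell updates that register to

$$\sum_i\mathrm{ReLU}\big(\operatorname{clip}(A_i)+\gamma_i-1\big).$$

Only the active instruction contributes. The control flags are updated by the same formula, with $A_i$ equal to $0$, $1$, $b$ or $1-b$ for the branch flag $b$ of instruction $i$. This is one rational ReLU MLP, independent of $n$.

Each operation in item 1 is a single instruction. To count nodes or neighbors that carry a flag, multiply the unit by that flag and aggregate.

For item 2, double a copy $\mu$ of the unit in each iteration. The value $\operatorname{clip}(2\mu-1)$ is a flag, and it first equals one after $p$ doublings.

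For item 3, start from $\operatorname{clip}((x-x')2^{-p})$ and double it $p$ times with clipping. The result is the flag $[x>x']$. The top digit of $x$ is $1-[2^{p-1}>x]$. Subtracting half of this flag from the register and doubling exposes the next digit. To convert from precision $p$ to $p'$, halve $p'$ times and then double $p$ times. None of these routines branches on the stored integers.

For the setup, add a coordinate $q$ with initial value $n$ and unconditional update $q^+=\mathrm{ReLU}(q-1)$. Then $\operatorname{clip}(q)$ is a common flag. Halving a register that starts at one until this flag vanishes produces a unit $2^{-p}$ with $n\le p\le n+O(1)$. Its global sum holds $n$ at precision $p$. Comparing $n$ with successive powers of two, while halving another register, produces $2^{-\kappa}$ in $O(n\log n)$ steps. The short unit and the short copy of $n$ then follow from items 2 and 3. □
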